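# Sharp dimension dependence of dual spectral projected gradient methods for log-determinant semidefinite programming with hidden clustering structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Namchaisiri, Liu and Yamashita (2024) accelerated the dual spectral projected gradient method for Gaussian graphical models with hidden clustering structures. They replaced the pairwise dual variables by their image and kept the sparsity and clustering variables separate. We determine how much this gains, and how much remains to be gained, in the worst-case number of iterations. We consider $n\times n$ problems without equality constraints whose condition number on the initial level set is at most 3, under mild conditions on the line search and the step-size safeguards. Multiplying the dual gap by $\varepsilon\le1/4$ takes $\Theta(n^6\log(1/\varepsilon))$ iterations with pairwise variables and $\Theta(n^2\log(1/\varepsilon))$ with their formulation. Merging their two variables gives $O(\log(1/\varepsilon))$ at the same order of cost per iteration. The factor $n^2$ persists from the standard starting point and under perturbation. For all large $n$, we construct a ball of inputs, of inverse-polynomial relative radius, on which their method fails to halve the gap left by its first step within $n(n-1)/200$ iterations.

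## 1 Introduction

We study the iteration complexity of dual methods for the problem

$$
\min_{X\succ0}\ \ C\bullet X-\mu\log\det X+\rho\sum_{i<j}|X_{ij}|+\lambda\sum_{i<j}\sum_{s<t}|X_{ij}-X_{st}|, \tag{1.1}
$$

where $C$ is a symmetric matrix of order $n$ and $\mu,\rho,\lambda>0$. Lin et al. [10] proposed this model to estimate a concentration matrix whose entries are sparse and fall into unknown clusters. They also allow linear equality constraints, which we do not consider.

Let $N=n(n-1)/2$. The vector $\operatorname{vect}X\in\mathbb R^N$ lists the entries of $X$ above the diagonal, and $\operatorname{mat}y$ is the symmetric matrix with zero diagonal whose vector is $y$. For $z=(z_{ab})_{1\le a<b\le N}$, put $z_{ba}=-z_{ab}$ and $(Q^\top z)_a=\sum_{b\ne a}z_{ab}$. Define

$$
\mathcal W=[-\rho,\rho]^N,\qquad \mathcal Z=\{z:\|z\|_\infty\le\lambda\},\qquad \mathcal S=Q^\top\mathcal Z,\qquad \mathcal Y=\tfrac12\mathcal W+\mathcal S .
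$$

Up to a factor 2 and an additive constant, the dual of (1.1) is

$$
\max_{y\in\mathcal Y}\ \ \psi(y):=\frac\mu2\log\det(C+\operatorname{mat}y)\qquad\text{s.t.}\quad C+\operatorname{mat}y\succ0. \tag{1.2}
$$

Nakagaki et al. [12] developed the dual spectral projected gradient (DSPG) method from the method of Birgin et al. [2], which uses the Barzilai–Borwein step size [1]. A direct application to (1.2) iterates on $(w,z)\in\mathcal W\times\mathcal Z$. We call this the *pairwise* formulation.

Namchaisiri, Liu and Yamashita [13] iterate instead on $(w,s)\in\mathcal W\times\mathcal S$, which we call the *split* formulation. They project onto $\mathcal S$ in $O(n^2\log n)$ operations and prove convergence to the optimal value. Their experiments also show a large drop in the number of iterations. Neither [13] nor its extension [14] gives a convergence rate. A third option is the *merged* formulation, which iterates on $y\in\mathcal Y$ itself.

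Linear convergence on a fixed instance is to be expected from error bounds [5, 6, 11]. The question here is how the rate depends on $n$. The closest results that we know concern alternating projections for a sum of $R$ submodular functions on $N$ elements. Nishihara et al. [15] proved the rate $1-1/(N^2R^2)$ and gave an example with rate about $1-2\pi^2/(N^2R)$. Ene et al. [4] sharpened the upper bound using augmenting paths. These results do not give the order $N$ that we find for the split formulation, and their examples do not treat adaptive step sizes.

The Barzilai–Borwein method is known to be as slow as steepest descent on an orbit that balances two eigenvectors [8, 16]. That orbit is unstable [16]. Li et al. [7] found open sets of unconstrained quadratics on which convergence is only linear. Dai and Fletcher [3] showed that projection can make the method cycle when there is no line search.

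Our results are the following. They hold under the parameter conditions of Section 2, where the condition number $\kappa$ is also defined.

- The pairwise, split and merged methods multiply the dual gap by $\varepsilon$ within $O(\kappa^2J\log(1/\varepsilon))$ iterations, where $J=N^3$, $N$ and $1$, respectively (Theorem 3.3).
- The orders $N^3$ and $N$ are attained with $\kappa\le3$, for instances and starting points that depend on $\varepsilon$ (Theorem 4.3). Thus the reformulation in [13] removes a factor of order $n^4$ from the worst case, and merging removes the remaining factor $n^2$.
- For large $n$, the split method started at zero needs more than $N/100$ iterations to halve the gap after its first step, on a whole ball of inputs (Theorem 5.2). In this example a two-element cluster stabilizes the slow orbit of the step-size rule.
- The split method also obeys a bound corresponding to the rate $1/k^2$ in $k$ iterations, with a constant independent of $n$. The same example shows that the exponent 2 is best possible.

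Section 2 states the three methods in a common form. Section 3 proves the upper bounds and Section 4 the matching lower bounds. Section 5 constructs the stable example, and Section 6 lists open questions.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a linear map, and $P_\Omega$ for the projection onto a closed convex set $\Omega$. We use

$$
X(y)=\mu(C+\operatorname{mat}y)^{-1},\qquad\text{so that}\qquad\nabla\psi(y)=\operatorname{vect}X(y).
$$

## 2 Three DSPG-based methods

Each formulation maximizes $g(u)=\psi(Bu)$ over a polytope $\mathcal M$ with $B\mathcal M=\mathcal Y$. The last two columns below are used in Section 3.

| Formulation | $\mathcal M$ | $Bu$ | $\lVert B\rVert^2$ | $H$ | $J$ |
|---|---|---|---|---|---|
| pairwise | $\mathcal W\times\mathcal Z$ | $w/2+Q^\top z$ | $N+1/4$ | $4N^2$ | $N^3$ |
| split | $\mathcal W\times\mathcal S$ | $w/2+s$ | $5/4$ | $8N$ | $N$ |
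| merged | $\mathcal Y$ | $y$ | $1$ | $1$ | $1$ |

**Algorithm 1 (DSPG).**

**Initialization.** Fix $\gamma,\tau,\beta\in(0,1)$, an integer $M\ge1$ and $0<\alpha_{\min}\le\alpha_0\le\alpha_{\max}$. Take $u^0\in\mathcal M$ with $C+\operatorname{mat}Bu^0\succ0$. Repeat the following steps for $k=0,1,\dots$

**Step 1.** Compute $d^k=P_{\mathcal M}(u^k+\alpha_k\nabla g(u^k))-u^k$ and $p_k=\langle\nabla g(u^k),d^k\rangle$. Stop if $d^k=0$.

**Step 2.** Let $\theta_k$ be the least eigenvalue of $(C+\operatorname{mat}Bu^k)^{-1}\operatorname{mat}Bd^k$. Put $\nu_k=1$ if $\theta_k\ge0$, and $\nu_k=\min\{1,-\tau/\theta_k\}$ otherwise. Take the largest $\sigma_k\in\{\nu_k,\beta\nu_k,\beta^2\nu_k,\dots\}$ with

$$
g(u^k+\sigma_kd^k)\ge\min_{\max\{0,k-M+1\}\le j\le k}g(u^j)+\gamma\sigma_kp_k .
$$

**Step 3.** Put $u^{k+1}=u^k+\sigma_kd^k$. Let $\alpha_{k+1}$ be the point of $[\alpha_{\min},\alpha_{\max}]$ nearest to

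$$
\frac{\|u^{k+1}-u^k\|^2}{\langle u^{k+1}-u^k,\ \nabla g(u^k)-\nabla g(u^{k+1})\rangle}. \tag{2.1}
$$

For the split formulation, this is Algorithm 1 of [13] with zero stopping tolerance. That paper doubles both the objective and the inner product, which does not change the iterates. We fix the diagonal of its variable $W$ at zero, as duality with (1.1) requires.

Let $g^*$ be the optimal value and $e_k=g^*-g(u^k)$. If the algorithm stops, then $u^k$ is optimal and we regard all later gaps as zero. All iterates map into the compact convex level set

$$
\mathcal L=\{y\in\mathcal Y: C+\operatorname{mat}y\succ0,\ \psi(y)\ge g(u^0)\}.
$$

Let $\sqrt{\mu\ell}$ and $\sqrt{\mu L}$ be the least and greatest eigenvalues taken by $X(y)$ on $\mathcal L$. Put

$$
\kappa=\sqrt{L/\ell},\qquad \Lambda=\|B\|^2L .
$$

The second derivative of $-\psi$ in direction $d$ is $\operatorname{tr}\big((X(y)\operatorname{mat}d)^2\big)/(2\mu)$. Hence $\ell I\preceq-\nabla^2\psi\preceq LI$ on $\mathcal L$.

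**Assumption 2.1.** Throughout, $\gamma\le1/3$ and $10\alpha_{\min}\le\alpha_0\le\alpha_{\max}/2$.

The parameters used in [13] satisfy this assumption for every $\alpha_0\in[10^{-7},10^7]$. We call an instance with a starting point *well scaled* if

$$
\alpha_{\min}\le1/\Lambda\le\alpha_{\max},
$$

that is, if the safeguards do not exclude the usual gradient step size.

We will use the following criterion. A point $s=Q^\top z$ with $z\in\mathcal Z$ equals $P_{\mathcal S}(\tilde s)$ if and only if

$$
z_{ab}=\lambda\quad\text{whenever}\quad(\tilde s-s)_a>(\tilde s-s)_b. \tag{2.2}
$$

Indeed, both statements say that $s$ maximizes $\langle\tilde s-s,\cdot\rangle$ over $\mathcal S$.

**Remark 2.2 (Cost of merging).** If $s=P_{\mathcal S}(\tilde y)$, then

$$
P_{\mathcal Y}(\tilde y)=s+P_{\mathcal W/2}(\tilde y-s).
$$

This is the dual form of the proximal formula of Lin et al. [9]; see also [10, Proposition 2]. To verify it, note that the residual of the right-hand side is the soft-thresholding of $\tilde y-s$. Soft-thresholding is nondecreasing, so (2.2) remains true for this residual. The residual is also normal to $\mathcal W/2$ at the second summand, and is therefore normal to $\mathcal Y$ at the sum. A merged iteration thus has the same order of cost as a split iteration.

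## 3 Convergence Analysis

The first lemma bounds how far $u$ must move to produce a given change of $Bu$. Its proof is a path decomposition, in the spirit of [4].

**Lemma 3.1 (Lifting).** *Let $u\in\mathcal M$, $y'\in\mathcal Y$ and $r=\|y'-Bu\|$. There is $u'\in\mathcal M$ with $Bu'=y'$ and $\|u'-u\|^2\le Hr^2$. In the split formulation, $u'$ can be chosen to satisfy in addition*

$$
\|u'-u\|^2\le2r^2+6\rho\sqrt N\,r .
$$

*Proof.* The merged case is trivial. In the other cases, represent $u$ by $(w,z)$ and $y'$ by $(w'',z'')$, both in $\mathcal W\times\mathcal Z$. Put $d=y'-Bu$.

Consider the flow on the complete graph with vertices $0,1,\dots,N$ that sends $(w''_a-w_a)/2$ from $a$ to $0$ and $z''_{ab}-z_{ab}$ from $a$ to $b$. Its net outflow at $a\ge1$ is $d_a$. Reduce the flow along directed cycles until none remains. This preserves the net outflows and keeps each coordinate between its two original values. It therefore gives a point $(w',z')\in\mathcal W\times\mathcal Z$ representing $y'$.

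The remaining flow is a sum of flows on simple paths, from vertices of positive net outflow to vertices of negative net outflow. The paths having $a\ge1$ as an endpoint have total value $|d_a|$. Every path has a nonzero endpoint, so the total value of all paths is at most $\|d\|_1\le\sqrt N\,r$. Each path has at most $N$ edges, so the flow has Euclidean norm at most $Nr$. Thus $\|(w',z')-(w,z)\|\le2Nr$, which settles the pairwise case.

The number of edges of a path that meet $0$ is at most the number of its nonzero endpoints. Hence $\|w'-w\|_1\le2\|d\|_1\le2\sqrt N\,r$. Since also $\|w'-w\|_\infty\le2\rho$, we obtain

$$
\|w'-w\|^2\le\min\{4Nr^2,\ 4\rho\sqrt N\,r\}.
$$

In the split case, put $s'=Q^\top z'$. Then $s'-s=d-(w'-w)/2$, so $\|u'-u\|^2\le2r^2+\frac32\|w'-w\|^2$. Both assertions follow. ∎

**Lemma 3.2 (Step sizes).** *For a well-scaled instance and $k\ge1$,*

$$
\frac1\Lambda\le\alpha_k\le\frac H\ell,\qquad \sigma_k\ge\frac{\min\{\tau,\beta\}}{\Lambda\alpha_k}.
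$$

*Proof.* For every $k\ge0$, the direction $d^k$ maximizes

$$
\langle\nabla g(u^k),d\rangle-\frac{\|d\|^2}{2\alpha_k}\qquad\text{over } d\in\mathcal M-u^k. \tag{3.1}
$$

The optimality condition gives $\|d^k\|^2\le\alpha_kp_k$, and so

$$
L\|Bd^k\|^2\le\Lambda\alpha_kp_k. \tag{3.2}
$$

The linear term of (3.1) depends only on $Bd$. Hence $d^k$ has least norm among the feasible directions with the same image, and Lemma 3.1 gives $\|d^k\|^2\le H\|Bd^k\|^2$. The denominator of (2.1) lies between $\ell$ and $L$ times $\|B(u^{k+1}-u^k)\|^2$. Therefore (2.1) lies in $[1/\Lambda,H/\ell]$. For a well-scaled instance, the safeguards keep it in that interval.

Now let $k\ge1$. By concavity, the values $\sigma\in[0,1]$ for which $u^k+\sigma d^k$ is feasible and

$$
g(u^k+\sigma d^k)\ge g(u^k)+\gamma\sigma p_k
$$

form an interval $[0,\sigma^*]$. The corresponding points map into $\mathcal L$. If $\sigma^*<1$, equality holds at $\sigma^*$, and smoothness together with (3.2) gives $\sigma^*\ge2(1-\gamma)/(\Lambda\alpha_k)$. In either case $\sigma^*\ge1/(\Lambda\alpha_k)$.

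Positive definiteness at $\sigma^*$ gives $1+\sigma^*\theta_k>0$, so $\nu_k\ge\tau\sigma^*$. Every trial length at most $\sigma^*$ is accepted. Hence $\sigma_k\ge\min\{\nu_k,\beta\sigma^*\}$, which proves the second assertion. ∎

**Theorem 3.3 (Upper bounds).** *There is a constant $c$, depending only on $\gamma,\tau,\beta$, with the following property. For a well-scaled instance and $0<\varepsilon\le e_0/2$, we have $e_k\le\varepsilon$ whenever*

$$
k\ge cM\kappa^2J\log(e_0/\varepsilon). \tag{3.3}
$$

*For the split formulation, the same conclusion holds whenever*

$$
k\ge cM\left[(\kappa^2+L\alpha_{\max})\log\frac{e_0}\varepsilon+\kappa\rho\sqrt{\frac{LN}\varepsilon}\,\right]. \tag{3.4}
$$

*Proof.* Let $y^*$ solve (1.2). Strong concavity gives $\|Bu^k-y^*\|^2\le2e_k/\ell$. By Lemmas 3.1 and 3.2, for each $k\ge1$ there is an optimal $u'$ with $\|u'-u^k\|^2\le\Phi(e_k)$, and $\alpha_k\le\bar\alpha$. Here we may take either

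$$
\Phi(e)=2He/\ell,\qquad\bar\alpha=H/\ell,
$$

or, for the split formulation,

$$
\Phi(e)=4e/\ell+6\rho\sqrt{2Ne/\ell},\qquad\bar\alpha=\alpha_{\max}.
$$

Put $T(e)=\Lambda(\bar\alpha+\Phi(e)/e)$. This function is nonincreasing, is at least 1, and satisfies $T(e/2)\le2T(e)$.

Testing (3.1) with $d=\vartheta(u'-u^k)$ gives

$$
p_k\ge\max_{0\le\vartheta\le1}\left\{\vartheta e_k-\frac{\vartheta^2\Phi(e_k)}{2\alpha_k}\right\}\ge\frac12\min\left\{e_k,\frac{\alpha_ke_k^2}{\Phi(e_k)}\right\}.
$$

Together with Lemma 3.2, this yields

$$
\sigma_kp_k\ge c_1\frac{e_k}{T(e_k)},\qquad c_1=\tfrac12\min\{\tau,\beta\}. \tag{3.5}
$$

Smoothness and (3.2) also give

$$
e_{k+1}\le e_k+\tfrac12\Lambda\bar\alpha\,\sigma_kp_k. \tag{3.6}
$$

Fix a level $e>0$ and suppose that $e_{k+1}>e$. If $e_k\ge e/2$, apply (3.5), and otherwise apply (3.6). In both cases $\sigma_kp_k\ge c_1e/(4T(e))$.

Let $\bar e_k$ be the largest of the gaps in the line-search window at iteration $k$. Step 2 gives $e_{k+1}\le\bar e_k-\gamma\sigma_kp_k$. Thus $\bar e_k$ is nonincreasing, and for $k\ge1$,

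$$
\bar e_{k+M}\le\max\left\{e,\ \bar e_k-\frac{\gamma c_1e}{4T(e)}\right\}.
$$

It follows that $\bar e_k$ falls from $2e$ to $e$ within $O(MT(e))$ iterations. We sum over the levels $e=2^j\varepsilon$ below $e_0$. The first choice of $\Phi$ has $T=3\|B\|^2H\kappa^2=O(\kappa^2J)$ and gives (3.3). The second has

$$
T(e)=O\big(L\alpha_{\max}+\kappa^2+\kappa\rho\sqrt{LN/e}\big)
$$

and gives (3.4). ∎

When $M$, $\kappa$ and $L\alpha_{\max}$ are bounded, (3.4) describes a gap of order $LN\rho^2/k^2$, apart from a geometrically decaying term. The quantity $LN\rho^2$ is the natural scale of the objective over the box $\mathcal W$.

## 4 Lower Bounds on the Iteration Complexity

We build the hard instances from quadratic models. A *model* consists of a diagonal matrix $D$ with diagonal entries in $\{1,2\}$, a vector $t\in\mathbb R^N$, and numbers $\varrho,\hat\alpha_0>0$. It has weights $(\rho,\lambda)=(\varrho,1)$, initial step size $\hat\alpha_0$, and objective

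$$
\psi_0(y)=-\frac12\sum_ah_a(t_a-y_a)^2,
$$

where $h_a=D_{ii}D_{jj}$ if $a$ indexes the entry $(i,j)$.

Given $\mu$, $\alpha_0$, a number $\eta>0$ and a symmetric perturbation $\Delta$, define an instance of (1.1) by

$$
\chi=\sqrt{\mu\alpha_0/\hat\alpha_0},\qquad\lambda=\chi\eta,\qquad\rho=\varrho\lambda,\qquad C=\chi\big(D^{-1}-\eta\operatorname{mat}t\big)+\lambda\Delta. \tag{4.1}
$$

Measure $u$ in units of $\lambda$, objective values in units of $\mu\eta^2$, and step sizes in units of $\chi^2/\mu$. Algorithm 1 then has weights $(\varrho,1)$, initial step size $\hat\alpha_0$ and, up to a constant, objective

$$
\psi_\eta(y)=\frac1{2\eta^2}\log\det\big(D^{-1}+\eta E(y)\big),\qquad E(y)=\operatorname{mat}(y-t)+\Delta .
$$

All proofs in Sections 4 and 5 use these units.

**Lemma 4.1 (Realization of a model).** *Let $\bar E=\max_{y\in\mathcal Y}\|E(y)\|$ and suppose $\eta\bar E\le\tau/10$. Then every $y\in\mathcal Y$ is feasible, $\kappa\le3$, $L=\|D\|^2(1+O(\eta\bar E))$, and $\nu_k=1$ for all $k$. Moreover, on $\mathcal Y$,*

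$$
\|\nabla\psi_\eta-\nabla\psi_0\|_\infty\le4\|\Delta\|+10\eta\bar E^2.
$$

*Proof.* The matrix $A=D^{-1}+\eta E(y)$ is within $\eta\bar E$ of $D^{-1}$, so its eigenvalues lie in $[0.4,1.1]$. This gives feasibility and the claims about $\kappa$ and $L$. It also gives $|\theta_k|\le2.5\cdot2\eta\bar E<\tau$, so $\nu_k=1$. Finally, $\nabla\psi_\eta=\eta^{-1}\operatorname{vect}A^{-1}$, and the last bound follows from

$$
A^{-1}=D-\eta DED+\eta^2DEA^{-1}ED. \qquad∎
$$

The next lemma places the balanced orbit of [8, Proposition 2] on a face of $\mathcal M$.

**Lemma 4.2 (Balanced orbit).** *Consider a model with $D=I$, an optimal point $u^*$, and a subspace $V$ orthogonal to $\nabla g(u^*)$. Let $v_1,v_2\in V$ be orthonormal, with $P_VB^\top Bv_i=\xi_iv_i$ and $0<\xi_1<\xi_2$. For $\epsilon>0$, put*

$$
\hat\alpha_0=\frac2{\xi_1+\xi_2},\qquad\vartheta=\frac{\xi_2-\xi_1}{\xi_2+\xi_1},\qquad u^k=u^*-\epsilon\vartheta^k\left(\frac{v_1}{\xi_1}+(-1)^k\frac{v_2}{\xi_2}\right).
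$$

*Suppose that $u^0\in\mathcal M$ and that, for all $k$,*

$$
P_{\mathcal M}\big(u^k+\hat\alpha_0\nabla g(u^k)\big)=u^k+\hat\alpha_0P_V\nabla g(u^k). \tag{4.2}
$$

*Then Algorithm 1, run on the model with $\nu_k=1$, produces these points. Each step increases $g$ by $p_k/2$, and $e_k=\vartheta^{2k}e_0$.*

*Proof.* We have $P_V\nabla g(u^k)=\epsilon\vartheta^k(v_1+(-1)^kv_2)$, so the right-hand side of (4.2) is $u^{k+1}$. The step has components of equal size along $v_1$ and $v_2$. Hence (2.1) equals $\hat\alpha_0$ and $\|Bd^k\|^2=p_k$. The increase is $p_k-\|Bd^k\|^2/2=p_k/2$, so the step is accepted. Finally, $e_k=\frac12\epsilon^2\vartheta^{2k}(\xi_1^{-1}+\xi_2^{-1})$. ∎

**Theorem 4.3 (Matching lower bounds).** *Let $n\ge5$, $\mu>0$ and $K\ge1$. For each of the pairwise and split formulations, there are an instance and a starting point, well scaled and with $\kappa\le3$, such that for $0\le k\le K$,*

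$$
e_k\ge\frac12\left(1-\frac{500}{N^3}\right)^ke_0\quad\text{(pairwise)},\qquad e_k\ge\frac12\left(1-\frac1N\right)^ke_0\quad\text{(split)}.
$$

*Proof.* Take $D=I$, $\varrho=1$ and a sufficiently small $\epsilon$. Write $x^k=t-Bu^k$.

*Pairwise formulation.* Let $m=\lfloor N/2\rfloor$. Let $G$ be the disjoint union of the path $1,2,\dots,m$ and the complete graph on $\{m+1,\dots,N\}$. Let $V$ consist of the changes of $z$ on the edges of $G$.

Put $w^*=\mathbf 1$, $z^*_{ab}=0$ on the edges of $G$, and $z^*_{ab}=\operatorname{sign}(a-b)$ elsewhere. Choose $t$ so that $t-Bu^*$ equals 1 on the path and 2 on the complete graph. Then $u^*$ is optimal and $\nabla g(u^*)\perp V$.

The matrix $BP_VB^\top$ is the Laplacian of $G$. On the path it has the increasing eigenvector $\phi_1=\big(-\cos(\pi(a-\frac12)/m)\big)_{a\le m}$, with eigenvalue

$$
\xi_1=2-2\cos(\pi/m)\le\pi^2/m^2 .
$$

On the complete graph it has an eigenvector $\phi_2$ with eigenvalue $\xi_2=N-m$. Let $v_i$ be the normalization of $P_VB^\top\phi_i$. Then $Bv_i$ is a positive multiple of $\phi_i$.

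Consequently $x^k$ is positive, increasing along the path, and larger on the complete graph than on the path. The gradient pushes every coordinate fixed by $V$ against its bound, while the other coordinates stay in the interior. This proves (4.2). Since $m\ge0.45N$,

$$
\vartheta^2\ge1-4\xi_1/\xi_2\ge1-4\pi^2/m^3\ge1-500/N^3 .
$$

*Split formulation.* Put $w^*=(0,1,\dots,1)$, $s^*=0$ and $t=Bu^*$. Let $V$ consist of the changes of $w_1$ and the changes of $s$ with zero sum.

The vectors in $V$ that are symmetric in the indices $2,\dots,N$ form a plane invariant under $P_VB^\top B$. An orthonormal basis consists of the unit vector in $w_1$ and the vector with $w=0$ and $s=(1-N,1,\dots,1)/\sqrt{N(N-1)}$. In this basis the operator is

$$
\begin{pmatrix}1/4&-\frac12\sqrt{1-1/N}\\-\frac12\sqrt{1-1/N}&1\end{pmatrix}.
$$

The determinant is $1/(4N)$, so the least eigenvalue satisfies $0<\xi_1\le1/(4N)$. Its unit eigenvector $v_1$ can be taken with positive coordinates $(c_1,c_2)$. The first row gives $c_2/c_1\ge1/2-2\xi_1>1/3$, so $c_2>0.3$. Hence $(Bv_1)_a/\xi_1>1.2$ for $a\ge2$.

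Let $v_2$ have $w=0$ and $s=(0,1,-1,0,\dots,0)/\sqrt2$, so that $\xi_2=1$. It follows that $x^k_a>0$ for all $a\ge2$, and these coordinates of $w$ stay at their upper bound. The coordinate $w_1$ stays in the interior. The vector $s$ stays in the relative interior of $\mathcal S$, where the projection subtracts the mean. This proves (4.2), and $\vartheta^2\ge1-4\xi_1\ge1-1/N$.

*Passage to (1.1).* Use (4.1) with $\Delta=0$ and let $\eta\to0$. By Lemma 4.1, the gradients and the objective differences converge uniformly to those of the model. Projections are continuous, the denominators in (2.1) are nonzero, and the model passes the line search strictly. Hence the first $K$ iterates and gaps converge to those of Lemma 4.2. Also $\Lambda\alpha_0$ tends to $\|B\|^2\hat\alpha_0$, which lies in $(1,10)$ in both cases. By Assumption 2.1, the instance is well scaled for small $\eta$. ∎

Theorems 3.3 and 4.3 give the orders $\Theta(n^6\log(1/\varepsilon))$ and $\Theta(n^2\log(1/\varepsilon))$ for relative accuracy $\varepsilon\le1/4$. Here the parameters are fixed, and the worst case is over well-scaled instances with $\kappa\le3$.

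## 5 A Stable Slow Instance

The examples above need a special starting point and an exact balance. We now remove both requirements for the split formulation.

In the new example, one coordinate of $w$ has to travel a distance of order $N\lambda$, while a large cluster of $s$ compensates for its motion. Long steps would complete this quickly. However, a second cluster with two elements oscillates across its feasible interval and keeps the step size bounded. The following lemma describes this oscillation. The variable $r$ is its amplitude, and $1+q$ is the normalized step size.

**Lemma 5.1 (Trapping of the step size).** *There is $\epsilon_0>0$ with the following property. Let a finite sequence satisfy $r_1=1$, $q_1\in[0.87,1.8]$ and*

$$
r_{k+1}=\min\{1,q_kr_k+\epsilon_k\},\qquad q_{k+1}=\omega_k\frac{(1+q_k)^2}{(r_k+r_{k+1})^2}+\epsilon_k', \tag{5.1}
$$

*where $\omega_k\in[0.89,0.9]$ and $|\epsilon_k|,|\epsilon'_k|,|\omega_{k+1}-\omega_k|\le\epsilon_0$. Then $(r_k,q_k)\in[0.7,1]\times[0.8,1.9]$ for all $k$.*

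*Proof.* First let $\omega$ be constant and the errors zero. One step is

$$
(r,q)\mapsto\begin{cases}(qr,\ \omega/r^2)&\text{if } qr\le1,\\ \big(1,\ \omega(1+q)^2/(1+r)^2\big)&\text{if } qr\ge1.\end{cases}
$$

Call a step a *return* if $qr\ge1.01$ and its result lies in $\{1\}\times[0.89,1.77]$. We claim that, starting from $(1,q)$ with $q\in[0.87,1.8]$, a return occurs within six steps.

*Case 1: $q\in[1.01,1.8]$.* The new value of $q$ lies between $\omega$ and $0.9\cdot1.4^2=1.764$. The first step is a return.

*Case 2: $q\in[0.87,1]$.* The first three steps give

$$
(q,\omega),\qquad\left(q\omega,\frac\omega{q^2}\right),\qquad\left(\frac{\omega^2}q,\frac1{q^2\omega}\right).
$$

The last point lies in $[0.792,0.932]\times[1.11,1.485]$, and the product of its coordinates is $\omega/q^3$.

If $\omega/q^3\ge1$, the fourth point is $(1,q')$ with

$$
1.01<0.89\left(\frac{2.11}{1.932}\right)^2\le q'\le0.9\left(\frac{2.485}{1.792}\right)^2<1.8,
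$$

so Case 1 applies.

Otherwise the fourth point is $(\omega/q^3,q^2/\omega^3)\in[0.89,1]\times[1,1.42]$. The product of its coordinates is $1/(q\omega^2)>1.2$. The next value of $q$ lies between $\omega$ and $0.9(2.42/1.89)^2<1.5$, so the fifth step is a return.

*Case 3: $q\in[1,1.01]$.* One step gives $(1,q')$ with $q'\in[0.89,0.91]$, and Case 2 applies.

This proves the claim. Up to the return, all these orbits stay in $[0.77,1]\times[0.87,1.8]$.

By uniform continuity, if $\epsilon_0$ is small enough, a perturbed orbit stays within $0.001$ of the exact orbit with the same initial point and initial $\omega$, up to that return. At the return, the perturbed orbit still has $q_kr_k+\epsilon_k>1$. It therefore lands in $\{1\}\times[0.87,1.8]$, and the argument can be repeated. ∎

**Theorem 5.2 (Stable lower bound from the standard start).** *There is $n_0$, depending only on $\tau$, with the following property. For every $n\ge n_0$ and $\mu>0$, there are $C_0\succ0$ and weights with*

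$$
\lambda=(6+o(1))\rho/N,\qquad\lambda=(1+o(1))n^{-11}\|C_0\|,
$$

*such that the following holds for every symmetric $C$ with $\|C-C_0\|\le\lambda/N^3$. The split method started at $u^0=0$ is well scaled, has $\kappa\le3$, and satisfies*

$$
e_k\ge\max\left\{\frac23e_1,\ \frac{e_0}{3N^2},\ \frac{2L\rho^2}N\right\}\qquad\text{for }1\le k\le\frac N{100}.
$$

*Proof.* Asymptotic notation refers to $n\to\infty$ and has absolute constants.

**The instance.** Let $D=\operatorname{diag}(2,2,1,\dots,1)$ and $\hat\alpha_0=4/5$. One weight $h_a$ equals 4, another $2n-4$ weights equal 2, and the rest equal 1. Number the indices so that those of weight 2 come first and $h_N=4$. Put

$$
m=\lfloor N/3\rfloor,\qquad\mathcal K=\{m+1,\dots,N-2\},\qquad m'=|\mathcal K|,\qquad f=m+1.
$$

For large $n$, we have $h_a=1$ on $\mathcal K\cup\{N-1\}$. Define $\varrho$ by

$$
2\varrho(m'-1)-6=m'(m-2), \tag{5.2}
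$$

so that $\varrho=N/6+O(1)$. Put $\bar y=N-2+\varrho/2$.

The table defines a point $(\hat w,\hat s)$ and the vector $t$, where $\hat y=\hat w/2+\hat s$. Its last column is the resulting model gradient.

| Index $a$ | $\hat w_a$ | $\hat s_a$ | $t_a$ | $h_a(t_a-\hat y_a)$ |
|---|---|---|---|---|
| $a\le m$ | $-\varrho$ | $2a-N-1$ | $2\hat y_a$ | $h_a\hat y_a$ |
| $f$ | $0$ | $-6$ | $0$ | $6$ |
| $\mathcal K\setminus\{f\}$ | $\varrho$ | $2\varrho$ | $5\varrho/2+15/2$ | $15/2$ |
| $N-1$ | $\varrho$ | $N-3$ | $\bar y+N$ | $N+1$ |
| $N$ | $\varrho$ | $N-1$ | $\bar y+N/4$ | $N-4$ |

Use (4.1) with $\eta=n^{-11}$ and $\|\Delta\|\le N^{-3}$, and let $C_0$ correspond to $\Delta=0$. Then $\bar E=O(n^3)$. For large $n$, Lemma 4.1 gives $\kappa\le3$, $\nu_k=1$ and

$$
\|\nabla\psi_\eta-\nabla\psi_0\|_\infty\le N^{-2}. \tag{5.3}
$$

It also gives $L=4+o(1)$. Thus $\Lambda\hat\alpha_0=4+o(1)$, and the instance is well scaled.

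For a step $d$, (5.3) shows that the objective increase, the directional derivative and the denominator of (2.1) differ from their model values by at most $2N^{-2}\|Bd\|_1$.

**Projections.** Let $\mathcal F$ consist of the vectors $s$ with the following properties:

- $s_a=2a-N-1$ for $a\le m$;
- on $\mathcal K$, the mean of $s$ is $m-2$ and its spread (maximum minus minimum) is at most $m'$;
- $(s_{N-1},s_N)=(N-2-\zeta,\ N-2+\zeta)$ for some $\zeta\in[-1,1]$.

Each such vector equals $Q^\top z$, where $z_{ab}=(s_a-s_b)/m'$ within $\mathcal K$, $z_{N,N-1}=\zeta$, and $z_{ab}=\operatorname{sign}(a-b)$ for all other pairs. By (2.2), a point $s\in\mathcal F$ is the projection of $\tilde s$ provided that:

**(P)** The residual $\tilde s-s$ is constant on $\mathcal K$ and increases along the groups $\{1\},\dots,\{m\},\mathcal K,\{N-1,N\}$. The difference of its entries $N$ and $N-1$ is normal to $[-1,1]$ at $\zeta$.

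By (5.2), $\hat s\in\mathcal F$, with $\zeta=1$.

**The first iteration.** In the model, the trial point has $\tilde w_a=\frac25h_at_a$ and $\tilde s_a=\frac45h_at_a$.

For $a\le m$ we have $\hat y_a\le-5N/12+O(1)$, so $\tilde w_a\le-N/3+O(1)<-\varrho$. Moreover, $\tilde w_f=0$, $\tilde w_a=\varrho+3$ on $\mathcal K\setminus\{f\}$, and $\tilde w_{N-1},\tilde w_N>4N/5$. Hence $\tilde w$ projects to $\hat w$.

For $a\le m$,

$$
(\tilde s-\hat s)_a=(8h_a/5-1)\hat y_a-\varrho/2 .
$$

These numbers are negative and increase by at least $6/5$ at each index. The residual equals 6 on $\mathcal K$. At $N-1$ and $N$ it equals $2N/3+O(1)$ and $49N/15+O(1)$, respectively. Thus (P) holds.

All the strict inequalities have margin at least 1. By (5.3), the true projected point agrees with $(\hat w,\hat s)$, except for errors $O(N^{-2})$ in $w_f$ and in $s$ on $\mathcal K$.

Let $\hat x$ be the last column of the table and put $A=\sum_ah_a\hat y_a^2$, which has order $N^3$. In the model, the directional derivative is $\langle\hat x,\hat y\rangle+A$ and the increase is $\langle\hat x,\hat y\rangle+A/2$. Since $\langle\hat x,\hat y\rangle>0$ and the errors are $o(A)$, the full step is accepted.

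For every $a$, we have $\hat w_a\hat s_a\ge0$ and $|\hat s_a|\ge\frac34|\hat w_a|$. Therefore

$$
\hat w_a^2+\hat s_a^2\le\hat y_a^2\le\tfrac54(\hat w_a^2+\hat s_a^2).
$$

The $O(n)$ indices with $h_a>1$ contribute $o(N^3)$ to $A$. Consequently,

$$
4/5-o(1)\le\alpha_1\le1+o(1). \tag{5.4}
$$

**Later iterations.** Let $x^k=\nabla\psi_0(Bu^k)$, and let $\bar x_k$ be its mean on $\mathcal K$. We prove the following by induction for $1\le k\le N/100$.

**(a)** We have $w^k_a=\hat w_a$ for $a\ne f$, and $|w^k_f|\le3.5k$. Also $s^k\in\mathcal F$, and its spread on $\mathcal K$ is at most $2\varrho+7+2k$.

**(b)** We have $7.5-3k/N\le\bar x_k\le7.5$. Moreover,

$$
|x^k_a-\bar x_k|\le\frac6N\quad(a\in\mathcal K\setminus\{f\}),\qquad\Big|x^k_f-\frac45\bar x_k\Big|\le\frac6N .
$$

**(c)** The numbers $r_k=|\zeta_k|$ and $q_k=\frac52\alpha_k-1$ satisfy $(r_k,q_k)\in[0.7,1]\times[0.8,1.9]$.

These statements hold for $k=1$ by the table and (5.4). In particular, $r_1=1$ and $q_1\in[0.87,1.8]$.

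Assume that they hold up to $k$, where $k+1\le N/100$. We omit the index $k$ and use primes for the projected point, keeping $m'$ for $|\mathcal K|$. By (c), $\alpha\in[0.72,1.16]$. We have $x_N=N-4\zeta$ and $x_{N-1}=N+\zeta$. We claim that only the following coordinates change:

$$
\begin{aligned}
w_f'&=w_f+\alpha x_f/2+O(N^{-2}),\\
s_a'&=s_a+\alpha(x_a-\bar x)+O(N^{-2})\qquad(a\in\mathcal K),\\
\zeta'&=P_{[-1,1]}\big(-q\zeta+O(N^{-2})\big).
\end{aligned} \tag{5.5}
$$

Here the error terms come from using the true gradient and its mean on $\mathcal K$, so the changes of $s$ on $\mathcal K$ sum exactly to zero.

By (b), $w_f$ changes by less than $3.5$, and the spread changes by less than 2. The proposed point therefore satisfies (a) and is feasible.

The gradient is negative for $a\le m$ and positive elsewhere, so the other coordinates of $w$ remain at their bounds. For $a\le m$, the residual in (P) is $\alpha h_a\hat y_a+O(N^{-2})$, which is negative and increasing. On $\mathcal K$ it is a positive constant of order 1, and at the last two indices it has order $N$. The formula for $\zeta'$ gives the last condition of (P). This proves (5.5).

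At the projected point, the model gradient satisfies

$$
\begin{aligned}
\bar x'&=\bar x-\alpha\big(x_f+O(N^{-2})\big)/(4m'),\\
x_a'-\bar x&=(1-\alpha)(x_a-\bar x)+O(N^{-2})\qquad(a\in\mathcal K\setminus\{f\}),\\
x_f'-\tfrac45\bar x&=(1-\tfrac54\alpha)(x_f-\tfrac45\bar x)+O(N^{-2}).
\end{aligned}
$$

The first line gives $0<\bar x-\bar x'\le2.7/N$. Both multipliers in the other lines have absolute value at most $0.45$. Since $0.45\cdot6+2.7<6$, statement (b) is preserved.

The entries of $Bd$ on $\mathcal K$ are $O(1/N)$, so $\|Bd\|_1=O(1)$. Since $\zeta$ and $\zeta'$ have opposite signs, $|\zeta'-\zeta|=r+r'$. From (b) and (5.5), up to errors $O(1/N)$,

$$
\begin{aligned}
\|d\|^2&=\alpha^2\bar x^2/5+2(r+r')^2,\\
\textstyle\sum_ah_a(Bd)_a^2&=5(r+r')^2,\\
p&=\alpha\bar x^2/5+5r(r+r'),\\
g(u+d)-g(u)&=\alpha\bar x^2/5+\tfrac52(r^2-r'^2).
\end{aligned} \tag{5.6}
$$

Put $Z=\alpha\bar x^2/5$. Then $8\le Z\le13.05$. For large $n$, the increase is at least $Z-1.3$, and $p\le Z+10.1$. Their ratio exceeds $1/3$, so the full step is accepted. The increase is also less than 15.

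By (5.6), the quotient (2.1) corresponds to

$$
q'=\omega\frac{(1+q)^2}{(r+r')^2}+O(1/N),\qquad\omega=\frac{2\bar x^2}{125}.
$$

By (b), $\omega\in[0.89,0.9]$, and $\omega$ changes by $O(1/N)$ per iteration. Together with the last line of (5.5), this is the recurrence (5.1). Lemma 5.1 places $(r',q')$ in the rectangle of (c). The quotient therefore lies in $[0.72,1.16]$, where the safeguards are inactive by Assumption 2.1. This closes the induction.

**The gap.** Fix $1\le k\le N/100$. Starting from $u^k$, increase $w_f$ by $N/10$, decrease $s_f$ by $N/20$, and increase each other $s_a$ with $a\in\mathcal K$ by $N/(20(m'-1))$. By (a), the new point is feasible.

This move leaves $y_f$ unchanged and increases each of the other $m'-1$ coordinates of $y$ on $\mathcal K$ by less than $0.1$. By (b) and (5.3), the corresponding partial derivatives exceed 7 along the move. Hence

$$
e_k\ge7N/20>N/3.
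$$

Each step after the first gains less than 15, so $e_1-e_k\le0.15N\le e_k/2$. This gives $e_k\ge\frac23e_1$.

Since $\psi_0\le0$, the table and (5.3) give

$$
e_0\le\frac12\sum_ah_at_a^2+O(1)\le\frac12\left[\frac13\Big(\frac{13}6\Big)^2+\frac23\Big(\frac5{12}\Big)^2+o(1)\right]N^3\le N^3 .
$$

Thus $e_k\ge e_0/(3N^2)$. Finally, $2L\varrho^2/N=(2/9+o(1))N<N/3$. All three inequalities are unchanged on returning to the original units. ∎

**Remark 5.3.** Take $\varepsilon=L\rho^2/N$ in Theorem 5.2. The split method needs more than

$$
\frac N{100}=\frac{\rho}{100}\sqrt{\frac{LN}{\varepsilon}}
$$

iterations to reach this accuracy. For fixed algorithm parameters, the first term of (3.4) is only $O(\log N)$ on this instance. The second term is therefore attained up to a constant factor, and the exponent in the rate $1/k^2$ cannot be improved uniformly in $n$. By (3.3), the merged method reaches the same accuracy in $O(\log N)$ iterations, provided that it is well scaled. This is so here, because its $\Lambda\alpha_0$ equals $3.2+o(1)$.

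## 6 Conclusion

For well-scaled problems (1.1) with $\kappa\le3$, and for fixed parameters satisfying Assumption 2.1, we determined the worst-case dependence on $n$ of the pairwise and split DSPG methods. Their iteration counts carry factors of order $n^6$ and $n^2$, respectively. The factor $n^2$ of the method in [13] occurs from its standard starting point, on an open set of inputs, with the scaling $\lambda\asymp\rho/N$ used in its experiments. One additional clipping operation, which turns the projection onto $\mathcal S$ into the projection onto $\mathcal Y$, gives a method without this factor.

These are worst-case statements. The hard matrices $C$ are nearly diagonal, and we make no claim about typical data. We have not shown that the dependence on $\kappa$ and $M$ is sharp. It also remains open whether the order $N^3$ of the pairwise method can be attained stably from zero, and how general equality constraints change the three orders.
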